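\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{}{;}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\hat{\mathcal{C}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{Learning Unknown Clusters in Stationary Panels without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Methods that learn clusters from long-run covariances assume that the panel mixes quickly over time, but clusters are needed most when it does not. We show that mixing can be dropped. For covariance-stationary linear processes with sub-Gaussian innovations, a sample correlation studentized by its own leads and lags has sub-Gaussian tails under independence, uniformly over all autocorrelation functions and sample sizes. Thresholding it recovers the clusters of $N$ units in finite samples if each cluster is connected by correlations of order $\sqrt{\log N/r}$, where the unknown effective sample size $r$ is at least of order $\log^2N$. This order is optimal. Under stationarity alone, a threshold read off time-shifted data controls the probability of merging any two clusters, however large $N$ is. For a fixed ergodic panel observed over a growing period, this approach finds all dependence except that carried by shared deterministic cycles, and the exception is unavoidable. With symmetric errors, the recovered clusters give randomization tests whose size and power are within a chosen tolerance of those with known clusters.
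\end{abstract}

\section{Introduction}

Units $i=1,\dots,N$ are observed in periods $t=1,\dots,T$, and
\[
Y_{it}=X_{it}'\beta+U_{it}.
\]
If the units fall into known independent clusters, variation across clusters supports inference on $\beta$ with no model for the dependence inside them \citep{lz,im,crs}. Robustness to serial correlation is a leading reason for clustering in panels \citep{bdm}.

\citet{cai} and \citet{bcl} ask what can be done when the clusters are unknown. Both threshold estimates of pairwise long-run covariances, and both assume that dependence across time dies out quickly. This gives up much of the reason for clustering. Under conditions of that kind one can sum the scores over units and use the standard errors of \citet{dk}, which need no clusters. Those standard errors fail under random cluster effects, near unit roots or long memory, and these are cases that the guarantees for unknown clusters exclude.

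The obstacle goes back to \citet{yule}: independent persistent series often look correlated. With about $N^2/2$ pairs of units, such correlations must be controlled far into the tail, without knowing how persistent any series is. This paper shows that they can be, in two ways.

Our first result is an inequality. Divide the sample cross-product of two series by the root mean square of their cross-products at leads and lags, and call the ratio $R$. If the series are independent and the lagged one is a centered stationary Gaussian process, then
\[
P(R>u)\le u\,e^{(1-u^2)/2}\qquad\text{for all }u\ge1,
\]
whatever the autocorrelation function and the sample size. The exponent is that of a standard normal variable. Up to constants, the same holds for linear processes with sub-Gaussian innovations. Thresholding $R$ at order $\sqrt{\log N}$ then recovers every cluster that is connected by correlations of order $\sqrt{\log N/r}$. Here $r\gtrsim\log^2N$ is the effective sample size of the linked series, which the researcher does not need to know. No procedure can improve this order.

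Our second result assumes only stationarity. In this generality a test for one pair that has power against serially independent data cannot have level much below $1/T$, so a Bonferroni correction would need $T$ of order $N^2$. We give a data-driven threshold under which the probability of merging \emph{any} two clusters is at most $\delta$, for every $N$ and $T$. For a fixed ergodic panel and $T\to\infty$, we determine what procedures with this guarantee can learn. The only dependence that escapes them is dependence through shared deterministic cycles. In particular, the clusters of every weakly mixing panel, and their number, are recovered with limiting probability at least $1-\delta$. This needs no rate of mixing, no moments and no lower bound on the strength of dependence.

Section \ref{s:model} sets out the model. Section \ref{s:method} gives the procedures and the results. Section \ref{s:lit} discusses earlier work, and Section \ref{s:conc} concludes. All proofs are in the appendix.

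\section{Model and Assumptions}\label{s:model}

Let $D_{it}=(Y_{it},X_{it}')'$ for $t\in\mathbb Z$. For $G\subseteq[N]$, write $D_G$ for the entire history of the units in $G$. The sets $G$ for which $D_G$ and $D_{G^c}$ are independent are closed under complements and intersections, so the following partition is well defined.

\begin{definition}[Clusters]
The cluster structure $\cC$ is the finest partition of $[N]$ whose blocks have mutually independent histories. An estimate $\hC$ makes a \emph{false merge} if one of its blocks meets two clusters.
\end{definition}

The number and sizes of the clusters are unrestricted. Each of our two procedures uses one of the next two assumptions.

\begin{assumption}[Linear Process]\label{a:lin}
An observed scalar function $S_{it}$ of $D_{it}$, such as the outcome, satisfies
\[
S_{it}=\mu_i+\sum_{k\ge1}a_{itk}\,\varepsilon_{C,k},\qquad i\in C\in\cC .
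\]
The $a_{itk}$ are nonrandom and square summable in $k$. The $\varepsilon_{C,k}$ are independent, with mean zero, variance one and $E\exp(\varepsilon_{C,k}^2/K^2)\le2$. The vector $(S_{it}-\mu_i)_{i\in[N]}$ is covariance stationary. The $\mu_i$ may be random.
\end{assumption}

Every stationary Gaussian panel has this form. Autocorrelations may differ across units, change with $(N,T)$ and fail to decay.

\begin{assumption}[Stationarity]\label{a:stat}
The process $(D_{1t},\dots,D_{Nt})_{t\in\mathbb Z}$ is strictly stationary.
\end{assumption}

Neither assumption ensures that the dependence within a cluster is visible. Two units that share only a time-invariant effect supply one draw of it, however long they are observed. The next two definitions describe what is visible. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\begin{definition}[Persistence]
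Let $x$ be a covariance-stationary series with $T\times T$ autocorrelation matrix $\Gamma_x$. Its \emph{effective sample size} is $T/\|\Gamma_x\|$. Given $L\ge1$, its \emph{persistence} is
\[
\kappa(x)=\frac{\|\Gamma_x\|_F+L\|\Gamma_x\|}{T}.
\]
\end{definition}

Since $\|\Gamma_x\|_F^2\le T\|\Gamma_x\|$, an effective sample size of at least $r\ge L^2$ implies $\kappa(x)\le2/\sqrt r$. A unit-variance series with bounded spectral density has effective sample size of order $T$.

Now suppose that the panel is stationary and ergodic. For a square-integrable function $f$ of its history, let $f_t$ be the same function of the history shifted by $t$ periods. Call $f$ a \emph{cycle} if $f_t=e^{\mathrm i\omega t}f$ for some $\omega$. Let $\Pi$ be the orthogonal projection onto the closed span of the cycles. It is a spectral projection of the shift, so it commutes with the shift and maps functions of $D_G$ to functions of $D_G$.

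\begin{definition}[Cyclical Dependence]\label{d:cyc}
A set $G\subseteq[N]$ is \emph{cyclical} if $E[(f-\Pi f)g]=0$ for all square-integrable functions $f$ of $D_G$ and $g$ of $D_{G^c}$. The partition $\cC^\circ$ places $i$ and $j$ in the same block if no cyclical set contains exactly one of them.
\end{definition}

Thus $G$ is cyclical if every covariance between its two sides comes from cycles. Unions of clusters are cyclical, so $\cC^\circ$ refines $\cC$. The panel is \emph{weakly mixing} if its only cycles are constants. In that case $\Pi f=Ef$ and $\cC^\circ=\cC$. Weak mixing is implied by strong mixing at any rate, and it holds for every ergodic Gaussian process.

\section{The Proposed Method}\label{s:method}

\subsection{Cluster Recovery}

Let $T\ge3$ and $H=\lfloor T/3\rfloor$. The central window $W=\{H+1,\dots,T-H\}$ has $n=T-2H$ periods.

\begin{definition}[Studentized Correlation]
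For series $x,y\in\mathbb R^T$ and $|h|\le H$, let $Z_h=\sum_{t\in W}x_ty_{t+h}$. With $0/0=0$, define
\[
V=\frac1{H+1}\max\Big\{\sum_{h=0}^HZ_h^2,\ \sum_{h=0}^HZ_{-h}^2\Big\},
\qquad R(x,y)=\frac{|Z_0|}{\sqrt V}.
\]
\end{definition}

Our first procedure thresholds this statistic. It may search over a finite family $\Phi$ of finite, time-invariant linear filters, chosen in advance. Unless all $\mu_i$ are zero, we require the coefficients of each filter to sum to zero. The filtered series of unit $i$ is $\phi S_i$, and $T$ counts the periods left after filtering.

\begin{algorithm}[h!]
\caption{Studentized Thresholding}\label{alg1}\small
\begin{algorithmic}[1]
\STATE Choose the filters $\Phi$ and a threshold $u$.
\STATE Link $i<j$ if $R(\phi S_i,\phi'S_j)>u$ for some $\phi,\phi'\in\Phi$.
\STATE Let $\hC$ consist of the connected components.
\end{algorithmic}
\end{algorithm}

Our second procedure accepts any measure of dependence and calibrates it on time-shifted data. Let $\mathcal E$ be a set of pairs of units. For $e\in\mathcal E$, let $\psi_e$ be any real measurable function of a panel with $n$ periods, such as the absolute sample covariance of the pair. Let $\psi_e(G,h)$ be its value when the units in $G$ are read on $W+h$ and the others on $W$. Let $\psi_e(0)$ be its value with no shift. We say that $G$ \emph{cuts} $e$ if it contains exactly one unit of $e$.

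\begin{algorithm}[h!]
\caption{Placebo Thresholding}\label{alg2}\small
\begin{algorithmic}[1]
\STATE Choose $\delta\in(0,1)$ and set $k=\lfloor\delta(H+1)/2\rfloor$.
\STATE For $0<|h|\le H$, compute $M(h)=\max\{\psi_e(G,h):e\in\mathcal E,\ G\text{ cuts }e\}$.
\STATE Let $\tau$ be the $k$th largest of these $2H$ values, with $\tau=\infty$ if $k=0$.
\STATE Link each $e$ with $\psi_e(0)>\tau$, and let $\hC$ consist of the connected components.
\end{algorithmic}
\end{algorithm}

If $\psi_e$ uses only the two units in $e$, step 2 needs two evaluations per pair and lag.

To detect every form of dependence, we also define a \emph{universal version}. Let $\mathcal F_G$ be the countable class containing the indicators $f$ of rectangles, with rational or infinite endpoints, in finitely many coordinates of $D_G$, and their differences $f-f_p$, $p\in\mathbb Z$. Choose one pair $e$. For every $G$ that cuts $e$, choose $f^G\in\mathcal F_G$ and $g^G\in\mathcal F_{G^c}$. These choices define the statistic
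\begin{equation}\label{e:univ}
\psi_e=\min_{G\text{ cuts }e}\Big|\frac1n\sum_tf^G_t\,g^G_t\Big|,
\end{equation}
where each sum is over the $t\in W$ whose terms can be computed within the window. There are countably many such statistics. Fix an enumeration, run Algorithm \ref{alg2} on the $\ell$th one with $\mathcal E=\{e\}$ and tolerance $2^{-\ell}\delta$, and pool the links. At each $T$, only finitely many runs have $k\ge1$.

\subsection{Inference}

To test $c'\beta=b$, we apply the sign-change test of \citet{crs} to the estimated clusters, as \citet{cai} does. Compute the least squares estimate $\hat\beta_C$ on each block $C$, and let $\Delta_C=c'\hat\beta_C-b$. Reject if
\[
\Big|\sum_Cs_C\Delta_C\Big|\ge\Big|\sum_C\Delta_C\Big|
\]
for at most a fraction $\alpha$ of the sign vectors $(s_C)$. Do not reject if some $\hat\beta_C$ is undefined. We write $\varphi(\hC)$ for this test and $\varphi(\cC)$ for its infeasible counterpart.

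\subsection{Theoretical Results}

\begin{theorem}[Spurious Correlation]\label{t:ineq}
Let $y_t=\sum_ka_{tk}\varepsilon_k$ be covariance stationary, with innovations as in Assumption \ref{a:lin}. Let $x$ be any sequence independent of $y$. There is $c_K>0$, depending only on $K$, such that for all $T\ge3$ and $u\ge1$,
\begin{equation}\label{e:subg}
P\big(R(x,y)>u\big)\le4\exp(-c_Ku^2).
\end{equation}
If $y$ is Gaussian, then
\begin{equation}\label{e:gauss}
P\big(R(x,y)>u\big)\le u\exp\Big(\frac{1-u^2}2\Big).
\end{equation}
\end{theorem}

The theorem does not say that $V$ estimates the variance of $Z_0$. For persistent series, $V$ can be much too small with substantial probability. Stationarity forces $Z_0$ to be small as well on nearly all of that event.

\begin{theorem}[Finite-Sample Recovery]\label{t:rec}
Let Assumption \ref{a:lin} hold, let $N\ge2$ and $\delta\in(0,1)$, and set $L=\log(4N|\Phi|/\delta)$. There are constants $C_1,C_2$, depending only on $K$, with the following property. Let $u\ge C_1\sqrt L$. Call a pair $i,j$ \emph{strong} if, for some $x=\phi S_i$ and $y=\phi'S_j$ with positive variances and $\phi,\phi'\in\Phi$,
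\begin{equation}\label{e:link}
|\operatorname{Corr}(x_t,y_t)|\ge C_2\,u\sqrt{\kappa(x)\kappa(y)}.
\end{equation}
If every cluster is connected by strong pairs, then Algorithm \ref{alg1} satisfies
\[
P(\hC=\cC)\ge1-\delta .
\]
Whether or not this condition holds, the probability of a false merge is at most $\delta/2$. For Gaussian innovations one may take $C_1=2.1$.
\end{theorem}

If $u=C_1\sqrt L$ and both filtered series have effective sample size at least $r\ge L^2$, a correlation of $2C_1C_2\sqrt{L/r}$ satisfies \eqref{e:link}. The condition is needed only along a spanning tree of each cluster, and only for the best filters. It does not require long-run variances to exist.

\begin{remark}[Near unit roots]
Suppose that $S_{it}-\mu_i$ is a stable autoregression of order $p$, with coefficients specific to unit $i$. Its shocks $\eta_{it}$ are serially independent and correlated within clusters, and Assumption \ref{a:lin} holds. Suppose that $\Var(S_{it}-\mu_i)\le T^a\Var(\eta_{it})$, with $p$ and $a$ fixed. This allows roots local to unity, including seasonal ones.

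Let $\Phi$ contain the first difference composed with each lag polynomial of order $p$ whose coefficients lie on a grid of mesh $T^{-(a+1)/2}$ in $[-2^p,2^p]$. Then $L=O(\log(NT/\delta))$. One filter turns $S_{it}$ into $\eta_{it}-\eta_{i,t-1}$ plus an error of relative variance $O(1/T)$. That series has effective sample size of order $T$. If $L^2=O(T)$, shock correlations of order $\sqrt{\log(NT/\delta)/T}$ therefore suffice for recovery.
\end{remark}

The next two results make no distributional assumption.

\begin{theorem}[No False Merges]\label{t:fwer}
Under Assumption \ref{a:stat}, Algorithm \ref{alg2} makes a false merge with probability at most $\delta$. This holds for every $N$, every $T\ge3$ and every choice of statistics made in advance. It also holds for the universal version.
\end{theorem}

\begin{remark}
The guarantee costs little when serial dependence happens to be weak. Use absolute sample covariances for all pairs, with $k\ge1$. Suppose that they are within $\epsilon$ of their population values at every lag. Suppose also that at all but $k-1$ nonzero lags, every population value is at most $\epsilon$. Then $\tau\le2\epsilon$, and every pair with absolute covariance above $3\epsilon$ is linked. For serially independent Gaussian data with unit variances and $\log(NT/\delta)\le T$, Bernstein's inequality allows $\epsilon=O(\sqrt{\log(NT/\delta)/T})$ with probability $1-\delta$.
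\end{remark}

\begin{theorem}[Recovery in Ergodic Panels]\label{t:erg}
Fix $N$, $\delta$ and a stationary ergodic law. Let $\hC$ come from the universal version of Algorithm \ref{alg2}. As $T\to\infty$, the probability that every block of $\cC^\circ$ lies within a block of $\hC$ tends to one. If $\cC^\circ=\cC$, and in particular if the panel is weakly mixing, then
\[
\liminf_{T\to\infty}P(\hC=\cC)\ge1-\delta .
\]
\end{theorem}

The theorem can be applied conditionally on time-invariant effects. It thus covers panels that, given such effects, are stationary and weakly mixing with the same clusters.

The next result gives the limits of Theorems \ref{t:ineq}--\ref{t:erg}. It applies to all procedures, including randomized ones.

\begin{theorem}[Lower Bounds]\label{t:low}\leavevmode
\begin{enumerate}
\item[a.] \emph{The order $\sqrt{\log N/r}$ is necessary.} Let $N\ge16$, and let $r\ge\log N$ divide $T$. Consider the stationary Gaussian panels in which every series has effective sample size $r$, one pair has correlation $\frac12\sqrt{\log N/r}$, and all other units are singleton clusters. Every procedure recovers $\cC$ with probability at most $1/2$ in one of them.

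\item[b.] \emph{Stationarity alone gives no exponential bound.} Let $N=2$. If a procedure merges the two units with probability $\pi$ under a law that is i.i.d.\ over time, then its false merge probability is at least $\pi/T$ under some stationary law.

\item[c.] \emph{Cyclical dependence cannot be learned at all phases.} Let $P$ be stationary and ergodic, and let $G$ be cyclical with $D_G$ and $D_{G^c}$ dependent. There are stationary laws $P_\gamma$, indexed by a compact group and with $P_0=P$, under each of which $D_G$ and $D_{G^c}$ keep their marginal laws and remain dependent. If a procedure has false merge probability at most $\delta$ under all stationary laws, then for every $T$,
\[
\int P_\gamma\big(\text{a block of }\hC\text{ meets both }G\text{ and }G^c\big)\,d\gamma\le\delta,
\]
where $d\gamma$ is the Haar probability measure.

\item[d.] \emph{The tolerance in Theorem \ref{t:erg} cannot vanish.} Let $N=2$. Suppose that the false merge probability of a procedure tends to zero under each stationary law. Then $\liminf_TP(\hC=\cC)=0$ for some weakly mixing panel consisting of two identical nonconstant series.
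\end{enumerate}
\end{theorem}

Recovery carries over to inference, with no central limit theorem in the time dimension.

\begin{corollary}[Inference]\label{c:inf}
Suppose that in each cluster $C$ the regressor matrix has full column rank almost surely, and $(X_C,U_C)$ has the same law as $(X_C,-U_C)$. Under the recovery conditions of Theorem \ref{t:rec},
\[
\big|E\varphi(\hC)-E\varphi(\cC)\big|\le\delta,
\]
and $E\varphi(\hC)\le\alpha+\delta$ under the null hypothesis. Under the conditions of Theorem \ref{t:erg} with $\cC^\circ=\cC$, both bounds hold for the limit superior as $T\to\infty$.
\end{corollary}

For an example, let $Y_{it}=\beta+A_C+E_{it}$ for $i\in C$. The $A_C$ are independent nondegenerate centered normal effects. The process $E$ is an independent centered Gaussian panel with short memory and the same clusters. With $N$ fixed, the error of the sample mean does not vanish, while its Driscoll--Kraay standard error does. That test rejects a true null with probability tending to one. Corollary \ref{c:inf} applies once the first differences of $E$ satisfy the link condition.

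\subsection{Choice of Tuning Parameters}

Neither algorithm has a bandwidth. For a test with overall level $\alpha_0$, choose $\alpha+\delta=\alpha_0$. Algorithm \ref{alg2} then determines its own threshold.

In Algorithm \ref{alg1}, $u=2.1\sqrt L$ is valid for Gaussian data. Otherwise $C_1$ depends on $K$, and one may let $u/\sqrt L$ diverge slowly at the same cost in \eqref{e:link}. The filters affect the threshold only through $\log|\Phi|$, so searching a large family costs little power. The universal version is intended to establish what is learnable. Its computation is exponential in $N$.

\section{Relation to Existing Literature}\label{s:lit}

\subsection{Inference with Unknown Clusters}

The problem, and the plan of linking dependent units and then applying a randomization test, are due to \citet{cai}. His recovery theorem assumes stretched-exponential strong mixing, nonzero long-run covariances bounded away from zero, and $N$ polynomial in $T$. \citet{bcl} estimate a sparse long-run covariance matrix, also under mixing. Our results need no such decay, and Theorem \ref{t:fwer} covers a data-driven threshold. On the other hand, we require independence across clusters, whereas those papers restrict only covariances of the scores.

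\citet{dikr} threshold correlations computed across auxiliary outcomes, under a separable covariance structure. \citet{chkv} form clusters from an observed dissimilarity measure. \citet{ks} prove impossibility results for unrestricted dependence within large clusters. Our link conditions are what exclude invisible dependence of that kind.

\subsection{Correlation between Persistent Series}

The statistic $V$ is a sample analogue of the variance formula of \citet{bartlett}. Classical tests of independence between time series prewhiten the data and are justified asymptotically under weak dependence \citep{haugh,hong}. \citet{pp} show that common autocorrelation-robust tests can have size one over rich classes of stationary Gaussian errors.

For Gaussian data with a circulant covariance matrix, the real Fourier coordinates are independent. A bound like \eqref{e:gauss} for circular shifts then follows from the symmetry argument of \citet{efron}. General stationary covariance matrices have no common eigenbasis, and a circulant approximation cannot be uniform over them. We know of no earlier exponential bound that holds for every autocorrelation function.

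\subsection{Shift Tests}

\citet{cg} calibrate a kernel independence test by time shifts under mixing. \citet{harris} and \citet{ys} show that a truncated shift test for two series is valid under stationarity alone. Lemma \ref{l:rank} is their argument. Calibration by a maximum statistic follows \citet{wy}. Neither idea directly gives Theorem \ref{t:fwer}, because the sequence $M(h)$ is not stationary in $h$ and the independent pairs are unknown. The added step is a random bisection of the true clusters, which costs a factor of two whatever their number.

\subsection{Independence Clustering}

\citet{ryabko} studies the finest independent partition of a stationary ergodic process. He gives a consistent algorithm when the number of clusters is known. Using circle rotations, he also shows that no level-$\alpha$ test of independence is consistent against all ergodic alternatives. Theorem \ref{t:low}c extends that example, using the classical description of products of ergodic systems through their eigenfunctions \citep{furstenberg}. Theorem \ref{t:erg} shows that this is the only obstruction. In its absence, the number of clusters need not be known.

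\section{Conclusion}\label{s:conc}

Clusters can be learned from a stationary panel without mixing assumptions, and hence in settings where time-series standard errors fail. For linear processes, not knowing the serial dependence costs only a constant factor in the worst case at a given effective sample size $r\gtrsim\log^2N$. For general ergodic panels, only shared cycles stand in the way.

Several limits remain. Theorem \ref{t:rec} does not match the lower bound when $r$ is of smaller order than $\log^2N$. Theorem \ref{t:erg} is pointwise in the law of the data. A shock common to all units makes them one cluster, and we have not studied its removal. Finally, we report no simulations, and the constants for non-Gaussian innovations have not been optimized.

\appendix
\section*{Appendices}
\section{Proofs}

Below, $c$ and $C$ are positive constants that depend only on $K$ and may change between lines. We use three published inequalities for a vector $\varepsilon$ of innovations as in Assumption \ref{a:lin}. They extend to the infinite sums used here by truncation. For $s>0$:
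\begin{enumerate}
\item[(F1)] $P(|v'\varepsilon|>s\|v\|)\le2e^{-cs^2}$ \citep[Theorem 2.6.3]{versh}.
\item[(F2)] $P(|\varepsilon'A\varepsilon-\tr A|>s)\le2\exp(-c\min\{s^2/\|A\|_F^2,\ s/\|A\|\})$ \citep{rv}.
\item[(F3)] If $q$ is a seminorm and $\varepsilon^*$ is standard Gaussian, then
\[
q(\varepsilon)\le C\Big(Eq(\varepsilon^*)+s\sup_{\|v\|\le1}q(v)\Big)
\]
with probability at least $1-2e^{-s^2}$. This is Talagrand's comparison inequality \citep[Theorems 8.5.5 and 8.6.1]{versh}.
\end{enumerate}

\subsection{Proof of Theorem \ref{t:ineq}}

Condition on $x$ and put $m=H+1$. The sequence $Z=(Z_h)_{|h|\le H}$ is then linear in $\varepsilon$ and covariance stationary. Let $Z_+=(Z_0,\dots,Z_H)'$, with covariance matrix $\Gamma$. Any $m$ consecutive entries of $Z$ have this same covariance matrix. For $\lambda>0$, let
\[
A_\lambda=\lambda\Gamma(I+\lambda\Gamma)^{-1}.
\]
This matrix is continuous in $\lambda$ and has eigenvalues in $[0,1)$. It tends to zero as $\lambda\to0$, and to the projection onto the range of $\Gamma$ as $\lambda\to\infty$. Stationarity enters through two lemmas.

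\begin{lemma}[Interpolation]\label{l:interp}
For each $\lambda>0$ there is a nonrandom $w\in\mathbb R^{2H+1}$ with
\[
\lambda\Var(Z_0-w'Z)+\|w\|^2\le\frac{\tr A_\lambda}m .
\]
\end{lemma}

\begin{lemma}[Determinant]\label{l:det}
Let $a(\lambda)=(A_\lambda)_{00}$. Then $\det(I+\lambda\Gamma)\ge(1-a(\lambda))^{-m}$.
\end{lemma}

\subsubsection{Main Proof}

\emph{Proof of \eqref{e:subg}.} Put $d=u^2/8$. Since $V\ge\|Z\|^2/(2m)$, the event $R>u$ implies
\begin{equation}\label{e:event}
|Z_0|>2\sqrt{d/m}\,\|Z\|.
\end{equation}

Suppose first that $\operatorname{rank}\Gamma\le d$. Then $\tr A_\lambda\le d$ for all $\lambda$. Let $\lambda\to\infty$ in Lemma \ref{l:interp} and take a limit point $w$. It satisfies $\|w\|^2\le d/m$ and $Z_0=w'Z$ almost surely. By the Cauchy--Schwarz inequality, \eqref{e:event} has probability zero.

Otherwise, choose $\lambda$ with $\tr A_\lambda=d$. Take $w$ from Lemma \ref{l:interp} and put $\zeta=Z_0-w'Z$. Then
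\[
\|w\|^2\le d/m,\qquad \Var\zeta\le d/(m\lambda).
\]
Define $Q=\lambda Z_+'(I+\lambda\Gamma)^{-1}Z_+$, so that $Q\le\lambda\|Z\|^2$. On the event \eqref{e:event},
\[
|\zeta|\ge|Z_0|-\|w\|\|Z\|>\sqrt{d/m}\,\|Z\|\ge\sqrt{\frac d{m\lambda}}\,\sqrt Q .
\]
Write $Z_+=B\varepsilon$, with $BB'=\Gamma$. Then $Q$ is the quadratic form in $\varepsilon$ with matrix $\lambda B'(I+\lambda\Gamma)^{-1}B$, which has the same nonzero eigenvalues as $A_\lambda$. Its trace is $d$, its operator norm is at most one, and its squared Frobenius norm is at most $d$. By (F2) and (F1),
\[
P(R>u)\le P(Q<d/2)+P\Big(|\zeta|>\sqrt{\frac d{m\lambda}}\sqrt{\frac d2}\Big)\le4e^{-cd}.
\]

\emph{Proof of \eqref{e:gauss}.} Since $R\le\sqrt m$ and the bound equals one at $u=1$, we may assume $1<u^2<m$. Put
\[
b=\frac{u^2}m,\qquad a^*=\frac{u^2-1}{m-1}\in(0,b).
\]
The event $R>u$ implies $Z_0^2>b\|Z_+\|^2$.

Suppose that $a(\lambda)<a^*$ for all $\lambda$. Letting $\lambda\to\infty$ shows that the projection of the first coordinate vector onto the range of $\Gamma$ has squared length at most $a^*$. Since $Z_+$ lies in that range, $Z_0^2\le a^*\|Z_+\|^2$ almost surely, and the event has probability zero.

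Otherwise, choose $\lambda$ with $a(\lambda)=a^*$. Markov's inequality, the Gaussian integral and the formula for the determinant of a rank-one update give
\[
P(R>u)\le E\exp\Big\{\frac\lambda{2b}Z_0^2-\frac\lambda2\|Z_+\|^2\Big\}
=\Big[\det(I+\lambda\Gamma)\Big(1-\frac{a^*}b\Big)\Big]^{-1/2}.
\]
The expectation is finite because $a^*<b$. Direct calculation gives $1-a^*/b=(1-a^*)/u^2$. By Lemma \ref{l:det},
\[
P(R>u)\le u(1-a^*)^{(m-1)/2}\le u\,e^{-(m-1)a^*/2}=u\,e^{(1-u^2)/2}.
\]
Neither bound depends on $x$, so both hold unconditionally. \qed

\subsubsection{Proof of Lemma \ref{l:interp}}

Choose $j\in\{0,\dots,H\}$ with $(A_\lambda)_{jj}\le\tr A_\lambda/m$. Let $e_j$ be the corresponding coordinate vector and $v=A_\lambda e_j$. Since $\lambda\Gamma(I-A_\lambda)=A_\lambda$,
\[
\lambda(e_j-v)'\Gamma(e_j-v)+\|v\|^2
=e_j'\big\{(I-A_\lambda)A_\lambda+A_\lambda^2\big\}e_j=(A_\lambda)_{jj}.
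\]
The vector $(Z_{-j},\dots,Z_{H-j})$ has covariance matrix $\Gamma$, and its entry in position $j$ is $Z_0$. Let $w$ equal $v$ on these coordinates and zero elsewhere. \qed

\subsubsection{Proof of Lemma \ref{l:det}}

The matrix $I+\lambda\Gamma$ is the covariance matrix of a stationary Gaussian sequence $\eta_0,\dots,\eta_H$. Let $v_k=\Var(\eta_0\mid\eta_1,\dots,\eta_k)$, which is nonincreasing in $k$. Conditioning each entry on the later ones and using stationarity gives $\det(I+\lambda\Gamma)=\prod_{k=0}^Hv_k\ge v_H^m$. Finally, $1/v_H=[(I+\lambda\Gamma)^{-1}]_{00}=1-a(\lambda)$. \qed

\subsection{Proof of Theorem \ref{t:rec}}

\emph{False merges.} Each filtered series is a centered, covariance-stationary linear process, and series from different clusters are independent. Algorithm \ref{alg1} computes at most $N^2|\Phi|^2/2=\delta^2e^{2L}/32$ statistics. With $C_1^2=2/c_K$, the bound \eqref{e:subg} makes the probability of any link across clusters at most $\delta^2/8$.

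For Gaussian innovations, the right side of \eqref{e:gauss} decreases in $u\ge1$. For $u\ge2.1\sqrt L$, the probability is therefore at most
\[
\frac{\delta^2}{32}\cdot2.1\sqrt{eL}\,e^{-0.205L}\le\frac{3.3\,\delta^2}{32}\le\frac\delta2 .
\]

\emph{The numerator for a strong pair.} Let $x,y$ satisfy \eqref{e:link}, with correlation $\rho$. Since $R$ is scale invariant, take both variances to be one. Write $x=A\varepsilon$ and $y=B\varepsilon$, and let $J$ be the diagonal projection onto $W$. Then $Z_0=\varepsilon'A'JB\varepsilon$ has mean $n\rho$, and
\[
\|A'JB\|^2\le\|\Gamma_x\|\|\Gamma_y\|,\qquad
\|A'JB\|_F^2=\tr(J\Gamma_xJ\Gamma_y)\le\|\Gamma_x\|_F\|\Gamma_y\|_F .
\]
By (F2), with probability at least $1-e^{-2L}$,
\begin{equation}\label{e:num}
|Z_0-n\rho|\le CT\sqrt{L\,\kappa(x)\kappa(y)}.
\end{equation}

\emph{The denominator.} For $v\in\mathbb R^T$, put $\hat v(\omega)=\sum_tv_te^{\mathrm i\omega t}$. Let $q(v)$ be the $L^4$ norm of $\hat v$ under the uniform probability measure on $[0,2\pi]$. By Parseval's identity and the Cauchy--Schwarz inequality,
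\[
(H+1)V\le\sum_{|h|\le H}Z_h^2\le\int|\widehat{Jx}|^2|\hat y|^2\le q(Jx)^2q(y)^2 .
\]
We bound $q(y)$ by (F3). First, $q(v)^4\le\sup|\hat v|^2\,\|v\|^2\le T\|v\|^4$, so
\[
\sup_{\|v\|\le1}q(Bv)\le T^{1/4}\|\Gamma_y\|^{1/2}.
\]
Second, for the Gaussian vector $y^*=B\varepsilon^*$,
\[
Eq(y^*)^4\le3\int\big(E|\widehat{y^*}|^2\big)^2
=3\sum_h\Big(\sum_t(\Gamma_y)_{t,t+h}\Big)^2\le3T\|\Gamma_y\|_F^2 .
\]
Hence $q(y)^2\le CT^{3/2}\kappa(y)$ with probability at least $1-e^{-2L}$. The same argument applies to $Jx$, because neither norm of $J\Gamma_xJ$ exceeds that of $\Gamma_x$. Since $H+1\ge T/3$, with probability at least $1-2e^{-2L}$,
\begin{equation}\label{e:den}
\sqrt V\le CT\sqrt{\kappa(x)\kappa(y)}.
\end{equation}

\emph{Conclusion.} Since $n\ge T/3$ and $\sqrt L\le u/C_1$, the bounds \eqref{e:link}, \eqref{e:num} and \eqref{e:den} give $R(x,y)>u$ when $C_2$ is large enough. Apply this to a spanning tree of strong pairs in each cluster. These trees have fewer than $N$ edges in total, so all are linked except with probability at most $3Ne^{-2L}\le\delta/2$. If they are all linked and there is no false merge, then $\hC=\cC$. \qed

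\subsection{Proof of Theorem \ref{t:fwer}}

\begin{lemma}[\citealp{harris,ys}]\label{l:rank}
If $(\xi_h)$ is a stationary real sequence, then
\[
P\big(\#\{h:|h|\le H,\ \xi_h\ge\xi_0\}\le k\big)\le\frac k{H+1}.
\]
\end{lemma}

\subsubsection{Main Proof}

We may assume $k\ge1$. Fix a union of clusters $G$ that cuts some pair in $\mathcal E$, and define
\[
\xi_h=\max\{\psi_e(G,h):e\in\mathcal E,\ G\text{ cuts }e\}.
\]
This sequence is stationary, because $D_G$ is stationary and independent of $D_{G^c}$. Also, $\xi_h\le M(h)$ for $0<|h|\le H$.

If $G$ cuts a linked pair, then $\xi_0>\tau$. At most $k-1$ nonzero lags have $M(h)>\tau$, so at most $k$ lags, including zero, have $\xi_h\ge\xi_0$. By Lemma \ref{l:rank},
\begin{equation}\label{e:cut}
P(G\text{ cuts a linked pair})\le\frac k{H+1}\le\frac\delta2 .
\end{equation}
This bound is trivial if $G$ cuts no pair in $\mathcal E$.

Now draw $G$ independently of the data, including each cluster independently with probability $1/2$. A false merge requires a linked pair whose units lie in different clusters. Given the data, the random set cuts any one such pair with probability $1/2$. Averaging \eqref{e:cut} over $G$ gives
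\[
\tfrac12P(\text{false merge})\le P(G\text{ cuts a linked pair})\le\delta/2 .
\]
For the universal version, sum the tolerances $2^{-\ell}\delta$ over $\ell\ge1$. \qed

\subsubsection{Proof of Lemma \ref{l:rank}}

For $0\le j\le H$, let $E_j$ be the event that at most $k$ of $\xi_0,\dots,\xi_H$ are at least $\xi_j$. At most $k$ of these events occur together. Otherwise, the smallest of the corresponding $\xi_j$ would violate the definition. Hence $\sum_jP(E_j)\le k$. By stationarity, $P(E_j)$ is the probability that at most $k$ of $\xi_{-j},\dots,\xi_{H-j}$ are at least $\xi_0$. This is no smaller than the probability in the lemma. \qed

\subsection{Proof of Theorem \ref{t:erg}}

We use the uniform Wiener--Wintner theorem \citep{bourgain,assani}. It states that if the process is ergodic, $v\in L^2$ and $\Pi v=0$, then
\begin{equation}\label{e:ww}
\sup_\omega\Big|\sum_{t=1}^Tv_te^{\mathrm i\omega t}\Big|=o(T)\quad\text{almost surely}.
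\end{equation}

\begin{lemma}[Removing Cycles]\label{l:cyc}
If $G$ is not cyclical, then for every sufficiently small $\epsilon>0$ there are $f\in\mathcal F_G$ and $g\in\mathcal F_{G^c}$ with $|g|\le1$, $|E[fg]|\ge3\epsilon$ and $\|\Pi f\|_{L^2}\le\epsilon$.
\end{lemma}

\subsubsection{Main Proof}

Fix a pair $e$ within a block of $\cC^\circ$. None of the finitely many sets $G$ that cut $e$ is cyclical. Choose $f^G,g^G$ by Lemma \ref{l:cyc}, with a common $\epsilon$. The resulting statistic \eqref{e:univ} has some fixed index $\ell$ in the enumeration. By the ergodic theorem,
\[
\psi_e(0)\ge3\epsilon-o_P(1).
\]

Fix $G$ cutting $e$, drop the superscripts and put $v=f-\Pi f$. For $|h|\le H$, the Cauchy--Schwarz inequality gives
\[
\psi_e(G,h)\le\Big|\frac1n\sum_tf_{t+h}g_t\Big|
\le\Big(\frac1n\sum_{t=1}^T(\Pi f)_t^2\Big)^{1/2}+|b_h|,
\qquad b_h=\frac1n\sum_tv_{t+h}g_t .
\]
The first term on the right does not depend on $h$. It converges almost surely to $\sqrt3\,\|\Pi f\|_{L^2}\le\sqrt3\,\epsilon$. For the second term, Parseval's identity, $|g|\le1$ and \eqref{e:ww} give
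\[
\sum_{|h|\le H}b_h^2\le\frac1n\sup_\omega\Big|\sum_{t=1}^Tv_te^{\mathrm i\omega t}\Big|^2=o(T)
\quad\text{almost surely}.
\]
Thus $|b_h|\le\epsilon/5$ at all but $o(T)$ lags. Since $\sqrt3+1/5<2$ and there are finitely many $G$, we have $M(h)\le2\epsilon$ at all but $o(T)$ lags.

In run $\ell$, $k/T\to2^{-\ell}\delta/6>0$. Hence $\tau\le2\epsilon$ eventually, and $e$ is linked with probability tending to one. There are finitely many pairs, which proves the first claim. The second follows from Theorem \ref{t:fwer}. \qed

\subsubsection{Proof of Lemma \ref{l:cyc}}

The indicators of rectangles span dense subspaces of the square-integrable functions of $D_G$ and of $D_{G^c}$. There are therefore indicators $\chi\in\mathcal F_G$ and $g\in\mathcal F_{G^c}$ for which
\[
w(p)=E\big[(\chi-\Pi\chi)_p\,g\big]
\]
is nonzero at $p=0$. Let $\epsilon\le|w(0)|/5$.

The spectral measure of $\chi-\Pi\chi$ has no atoms. By Wiener's lemma, the Ces\`aro means of $|w(p)|^2$ tend to zero. So the set of $p$ with $|w(p)|>\epsilon$ has density zero.

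The function $\Pi\chi$ is an $L^2$ limit of finite sums of cycles. For finitely many frequencies, the integers $p$ at which every $e^{\mathrm i\omega p}$ is within a given distance of one have bounded gaps. So the set of $p$ with $\|\Pi\chi-(\Pi\chi)_p\|_{L^2}\le\epsilon$ has positive lower density.

Choose $p$ in the second set and outside the first, and let $f=\chi-\chi_p$. Then $\|\Pi f\|_{L^2}\le\epsilon$, and
\[
|E[fg]|=\big|w(0)-w(p)+E[(\Pi f)g]\big|\ge5\epsilon-\epsilon-\epsilon=3\epsilon .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{t:low}}

\emph{Part a.} Let $\rho^2=\log N/(4r)\le1/4$. Draw $r$ independent standard Gaussian $N$-vectors, modified so that one pair $e$ has correlation $\rho$, and repeat them with period $r$. This panel is stationary and Gaussian. Each series has $\|\Gamma\|=T/r$. The Kullback--Leibler divergence from the same panel with $\rho=0$ is
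\[
-\frac r2\log(1-\rho^2)\le r\rho^2=\frac{\log N}4 .
\]
There are at least $N$ choices of $e$. By Fano's inequality, the average probability of recovery is at most $(\frac14\log N+\log2)/\log N\le1/2$.

\emph{Part b.} Draw a sample $(x_t,y_t)_{t\le T}$ from the i.i.d.\ law and extend it with period $T$. Shift $x$ and $y$ by independent uniform elements of $\{1,\dots,T\}$. Given the sample, the two shifted series are stationary and independent. The shifts agree with probability $1/T$. On that event the observed data have the original law, because it is invariant to cyclic rotation. The false merge probability, averaged over the sample, is thus at least $\pi/T$. It is at least $\pi/T$ for some realization.

\emph{Part c.} Let $\mu$ and $\nu$ be the laws of $D_G$ and $D_{G^c}$. By the Halmos--von Neumann theorem \citep[Chapter 3]{walters}, the cycles of the ergodic process $D_G$ generate the same $\sigma$-field as a variable $z=z(D_G)$ that is Haar distributed on a compact metrizable abelian group. The time shift acts by $z\mapsto z+a$ for a fixed $a$, and $\Pi f=E[f\mid z]$ for functions $f$ of $D_G$.

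Let $\mu_z$ and $\nu_z$ be the conditional laws of $D_G$ and $D_{G^c}$ given $z$. Since $G$ is cyclical, $E[fg]=E\big[E[f\mid z]\,E[g\mid z]\big]$ for all $f,g$ as in Definition \ref{d:cyc}. That is, $P=P_0$, where
\[
P_\gamma=\int\mu_{z+\gamma}\otimes\nu_z\,dz .
\]
For almost every $z$, the shift carries $\mu_z$ to $\mu_{z+a}$ and $\nu_z$ to $\nu_{z+a}$. So each $P_\gamma$ is stationary, with marginals $\mu$ and $\nu$.

Under $P_\gamma$, the law of $D_{G^c}$ given $z(D_G)=s$ is $\nu_{s-\gamma}$. This is not almost surely constant in $s$, because $P$ is not a product. The two sides are therefore dependent for every $\gamma$.

Finally, invariance of Haar measure gives $\int P_\gamma\,d\gamma=\mu\otimes\nu$. Under this stationary law, a block that meets both $G$ and $G^c$ is a false merge, which has probability at most $\delta$.

\emph{Part d.} Let $\mathcal M$ be the set of stationary laws on $\{0,1\}^{\mathbb Z}$, which is compact and metrizable in the weak topology. Let $a_T(\mu)$ be the probability that the procedure merges the two units when both series equal a single draw from $\mu$. It is continuous in $\mu$.

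Suppose that $\mu$ is uniform on a periodic orbit of length $p$. Two independent draws from $\mu$ coincide with probability $1/p$, and given this their common value has law $\mu$. Hence
\[
a_T(\mu)\le p\,P_{\mu\otimes\mu}(\text{merge})\to0 .
\]
Such laws are dense in $\mathcal M$ \citep{partha}. The set
\[
\{\mu:\liminf_Ta_T(\mu)=0\}=\bigcap_{j\ge1}\bigcup_{T\ge j}\{\mu:a_T(\mu)<1/j\}
\]
is therefore a dense $G_\delta$.

The weakly mixing laws also form a dense $G_\delta$. They are a $G_\delta$ because $\mu$ is weakly mixing exactly when $\mu\otimes\mu$ is ergodic, and ergodic laws form a $G_\delta$ \citep{partha}. They are dense because they include all finite-order Markov chains with positive transition probabilities. Removing the two point masses preserves both properties. By Baire's theorem, some nonconstant weakly mixing $\mu$ has $\liminf_Ta_T(\mu)=0$. Two identical copies of this series form a weakly mixing panel with one cluster. \qed

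\subsection{Proof of Corollary \ref{c:inf}}

The two tests agree when $\hC=\cC$, so their rejection probabilities differ by at most $P(\hC\ne\cC)$. Theorems \ref{t:rec} and \ref{t:erg} bound this probability. Under the null hypothesis, the variables $\Delta_C=c'(X_C'X_C)^{-1}X_C'U_C$, $C\in\cC$, are independent and symmetric about zero. Their joint law is invariant to sign changes, so $E\varphi(\cC)\le\alpha$ at every sample size. \qed

\end{document}
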